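# A Short Proof of the Risk Expansion for Boundary Corrected Linear Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Eubank–Speckman boundary correction is studied for a linear smoothing spline with a uniform midpoint design and a $C^3$ regression function. A short, self-contained proof is given of the expansion of the average mean squared error due to Kim (1998a). Pointwise approximation of the spline is replaced by one inequality for the projection that defines the correction. The expansion is obtained whenever $\lambda\to0$ and $n^2\lambda\to\infty$, which relaxes the original requirement $\log n/(n\lambda^2)\to0$.

*Key Words and Phrases:* Smoothing spline, boundary correction, discrete cosine basis.

## 1. Introduction

A smoothing spline is generally more biased near the ends of the design interval than in the interior, and this boundary bias can dominate its risk (Rice and Rosenblatt 1983). Oehlert (1992) treats the problem by changing the penalty, while Eubank and Speckman (1991) add a least-squares fit to the spline residuals. This paper concerns the risk of the second method for the linear smoothing spline, whose penalty has order $m=1$.

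Suppose that

$$y_i=\mu(t_i)+\epsilon_i,\qquad t_i=\frac{2i-1}{2n},\qquad i=1,\ldots,n, \tag{1}$$

where the errors are uncorrelated, with mean zero and variance $\sigma^2$. When a function is used as a vector, it stands for its values at the $t_i$. The linear smoothing spline minimizes

$$n^{-1}\sum_{i=1}^n(y_i-f(t_i))^2+\lambda\int_0^1f'(t)^2dt,\qquad\lambda>0, \tag{2}$$

over absolutely continuous $f$ with $f'\in L^2[0,1]$. Write $Sy$ for its vector of fitted values. Put

$$q_0(t)=t-\tfrac12t^2,\qquad q_1(t)=\tfrac12t^2,\qquad\tilde Q=(I-S)[q_0,q_1],$$

and let $P$ be the orthogonal projection onto the column space of $\tilde Q$. The corrected estimator, as in equation (10) of Kim (1998a), and its risk are

$$\tilde\mu_\lambda=Sy+P(I-S)y,\qquad\tilde R_n(\lambda)=n^{-1}\sum_{i=1}^n\mathrm E\,(\tilde\mu_\lambda(t_i)-\mu(t_i))^2. \tag{3}$$

Let $\mu_0=\mu-\mu'(0)q_0-\mu'(1)q_1$. Theorem 1 of Kim (1998a) states that

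$$\tilde R_n(\lambda)=\lambda^2\int_0^1\mu_0''(t)^2dt+\frac{\sigma^2}{4n\sqrt\lambda}(1+o(1))+O(\lambda^{5/2}+n^{-1}) \tag{4}$$

if $\mu\in C^3[0,1]$, $\lambda\to0$ and $\log n/(n\lambda^2)\to0$. This makes the risk bound of Eubank and Speckman asymptotically sharp in the present setting. A companion paper (Kim 1998b), of which we have seen only the abstract and references, also treats the corrected linear spline on a uniform design.

The argument of Kim (1998a) is the only earlier proof of (4) known to us. It starts from a uniform pointwise expansion of the spline bias, with exponential boundary terms, which is credited to Eubank. It then estimates sums involving those terms, deduces expansions for inner products of biases, and inverts an approximation to $\tilde Q^T\tilde Q$. Its four supporting lemmas are stated there without proof.

We use none of those lemmas. The one delicate point is that $P$ removes only a small part of the bias, and this follows from an inequality between $P$ and the penalty in (2). The inequality is an application of Cauchy–Schwarz to cosine coefficients. It requires no equivalent kernel, boundary expansion or approximate matrix inverse.

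Two ingredients are borrowed. The algebraic decompositions of the bias and variance are those of Kim (1998a), who builds on Eubank and Speckman (1991). The cosine diagonalization of the second difference matrix is classical (see Strang 1999), and its use for the linear smoothing spline can be found in Eubank (1999, Chapter 5).

Section 2 puts the estimator in matrix form. Section 3 proves a finite sample version of (4), using three lemmas that are proved in Section 4.

## 2. Computation of the estimator

Give $\mathbb R^n$ the inner product $\langle x,z\rangle=n^{-1}x^Tz$ and the corresponding norm $\|\cdot\|$. Define the symmetric matrix $L$ by

$$(Lx)_i=n^2(2x_i-x_{i-1}-x_{i+1}),\qquad x_0:=x_1,\quad x_{n+1}:=x_n,$$

so that

$$\langle x,Lx\rangle=n\sum_{i=1}^{n-1}(x_{i+1}-x_i)^2. \tag{5}$$

Among functions with $f(t_i)=x_i$, the integral in (2) is smallest for the piecewise linear interpolant that is constant on $[0,t_1]$ and $[t_n,1]$. Its value is then (5). Hence $Sy$ minimizes $\|y-x\|^2+\lambda\langle x,Lx\rangle$, which gives

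$$S=(I+\lambda L)^{-1},\qquad I-S=\lambda SL. \tag{6}$$

The vectors $\phi_0=1$ and $\phi_k=(\sqrt2\cos k\pi t_i)_{i=1}^n$, $1\le k<n$, form an orthonormal basis, and we write $\hat x_k=\langle x,\phi_k\rangle$. Since $\cos k\pi t$ is symmetric about both $0$ and $1$, the addition formula gives $L\phi_k=\ell_k\phi_k$ and $S\phi_k=s_k\phi_k$, where

$$\theta_k=\frac{k\pi}{2n},\qquad\ell_k=4n^2\sin^2\theta_k\in[4k^2,\pi^2k^2],\qquad s_k=\frac1{1+\lambda\ell_k}\in(0,1]. \tag{7}$$

## 3. Asymptotics for $m=1$

**Theorem 1.** *Assume model (1) with $\mu\in C^3[0,1]$, and set $K=\max|\mu'''|$ and $J=\int_0^1\mu_0''(t)^2dt$. If $n^{-2}\le\lambda\le1/16$, then*

$$\tilde R_n(\lambda)=\lambda^2J+\frac{\sigma^2}{4n\sqrt\lambda}\left(1+O\Big(\frac1{n^2\lambda}\Big)\right)+O\Big(K^2\lambda^{5/2}+\frac{\sigma^2}n\Big), \tag{8}$$

*with absolute implied constants. In particular, (4) holds if $\lambda\to0$ and $n^2\lambda\to\infty$, and hence if $\lambda\to0$ and $\log n/(n\lambda^2)\to0$.*

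**Proof.** By (3), $\tilde\mu_\lambda=Hy$ with $H=P+(I-P)S$. Therefore

$$\tilde R_n(\lambda)=B+\frac{\sigma^2}n\operatorname{tr}H^TH,\qquad B=\|(I-H)\mu\|^2.$$

The matrix $I-H=(I-P)(I-S)$ annihilates $q_0$ and $q_1$, so we may replace $\mu$ by $\mu_0$ in $B$. With $v=L\mu_0$, (6) gives

$$B=\lambda^2\|(I-P)Sv\|^2=\lambda^2\big(\|Sv\|^2-\|PSv\|^2\big). \tag{9}$$

Since $\mu_0'(0)=\mu_0'(1)=0$, Lemma 1 gives $v_i=-\mu_0''(\xi_i)$ with $|\xi_i-t_i|\le1/n$. The function $\mu_0''$ is $K$-Lipschitz and has a zero by Rolle's theorem, so its square is $2K^2$-Lipschitz. Compare $v_i^2$ with $(\mu_0'')^2$ on $[(i-1)/n,i/n]$, and use $|v_{i+1}-v_i|\le3K/n$ in (5). This yields

$$\big|\,\|v\|^2-J\big|\le\frac{3K^2}n\le3K^2\sqrt\lambda,\qquad\langle v,Lv\rangle\le9K^2. \tag{10}$$

By (7), $0\le1-s_k^2\le2\lambda\ell_k$ and $\langle Sv,LSv\rangle\le\langle v,Lv\rangle$. These facts and Lemma 2, applied to $Sv$, show that

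$$0\le\|v\|^2-\|Sv\|^2\le2\lambda\langle v,Lv\rangle,\qquad\|PSv\|^2\le128\sqrt\lambda\,\langle v,Lv\rangle. \tag{11}$$

From (9)–(11) we obtain $B=\lambda^2J+O(K^2\lambda^{5/2})$.

For the variance, $H^TH=P+S(I-P)S$, so

$$\operatorname{tr}H^TH=\operatorname{tr}S^2+\operatorname{tr}\{P(I-S^2)\}.$$

The last term lies in $[0,2]$, because $P$ has rank at most two and $I-S^2$ has eigenvalues in $[0,1]$. Lemma 3 now gives (8). Finally, $n^2\lambda\ge n\lambda^2$ for $\lambda\le1$, so Kim's conditions imply $n^2\lambda\to\infty$. ∎

For fixed $\mu$ and $\sigma$ with $J>0$ and $\sigma>0$, the sum of the two leading terms in (8) is smallest at $\lambda_n^*=(\sigma^2/(16nJ))^{2/5}$. At this value,

$$\tilde R_n(\lambda_n^*)=5\Big(\frac{\sigma^2}{16n}\Big)^{4/5}J^{1/5}+O(n^{-1}).$$

These constants correct the ones printed after the theorem in Kim (1998a).

## 4. Lemmas

The first lemma is Taylor's theorem for $L$. Let $e_1,\ldots,e_n$ denote the coordinate vectors.

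**Lemma 1.** *If $f\in C^2[0,1]$ and $n\ge2$, there are points $\xi_i\in[0,1]$ with $|\xi_i-t_i|\le1/n$ such that*

$$Lf=nf'(1)e_n-nf'(0)e_1-\big(f''(\xi_i)\big)_{i=1}^n.$$

**Proof.** For $1<i<n$ this is the mean value formula for a second difference. For $i=1$,

$$(Lf)_1=-n^2\int_{t_1}^{t_2}f'(t)\,dt=-nf'(0)-n^2\int_{t_1}^{t_2}\!\int_0^tf''(u)\,du\,dt.$$

Since $n^2\int_{t_1}^{t_2}t\,dt=1$, the quantity subtracted last is a weighted average of $f''$ over $[0,t_2]$. It therefore equals $f''(\xi_1)$ for some $\xi_1$ in that interval. The case $i=n$ follows on replacing $f(t)$ by $f(1-t)$. ∎

The second lemma is the inequality that takes the place of the boundary analysis.

**Lemma 2.** *If $n^{-2}\le\lambda\le1/16$, then for every $x\in\mathbb R^n$,*

$$\|Px\|^2\le128\sqrt\lambda\,\langle x,Lx\rangle.$$

**Proof.** Let $w=Px$. By (6), $w=SLq$ for some $q=\alpha q_0+\beta q_1$. Here $q'(0)=\alpha$, $q'(1)=\beta$ and $q''=\beta-\alpha$, so Lemma 1 gives $Lq=n\beta e_n-n\alpha e_1-(\beta-\alpha)\phi_0$. Thus

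$$\hat w_0=0,\qquad\hat w_k=\sqrt2\,s_k\cos\theta_k\,\big((-1)^k\beta-\alpha\big),\quad1\le k<n.$$

Put $M=|\alpha|+|\beta|$. Then $\hat w_k^2\le2M^2$, and the Cauchy–Schwarz inequality with $\ell_k\ge4k^2$ gives

$$\|w\|^4=\langle w,x\rangle^2\le\Big(\sum_{k=1}^{n-1}\frac{\hat w_k^2}{\ell_k}\Big)\Big(\sum_{k=1}^{n-1}\ell_k\hat x_k^2\Big)\le\frac{\pi^2}{12}M^2\langle x,Lx\rangle\le M^2\langle x,Lx\rangle. \tag{12}$$

To bound $M$, note that $|(-1)^k\beta-\alpha|=M$ either for all even $k$ or for all odd $k$. At least $\lfloor1/(4\sqrt\lambda)\rfloor\ge1/(8\sqrt\lambda)$ integers of that parity satisfy $1\le k\le1/(2\sqrt\lambda)$. Each of them has $k\le n/2$ and $\lambda\ell_k\le\pi^2/4$, so that $\sqrt2\cos\theta_k\ge1$, $s_k\ge1/4$ and $|\hat w_k|\ge M/4$. Summing their squares gives

$$M^2\le128\sqrt\lambda\,\|w\|^2. \tag{13}$$

Substitute (13) into (12) and divide by $\|w\|^2$, the case $w=0$ being trivial. ∎

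The derivation of (13) applies to $w=SL(\alpha q_0+\beta q_1)$ for any $\alpha$ and $\beta$. So $\tilde Q$ has rank two for these $\lambda$, and $P$ is given by the usual formula $\tilde Q(\tilde Q^T\tilde Q)^{-1}\tilde Q^T$.

The last lemma is the standard comparison of a trace with an integral.

**Lemma 3.** *If $\lambda\ge n^{-2}$, then, with absolute implied constants,*

$$\operatorname{tr}S^2=\frac1{4\sqrt\lambda}\left(1+O\Big(\frac1{n^2\lambda}\Big)\right)+O(1).$$

**Proof.** Put $a=4n^2\lambda$. By (7), $\operatorname{tr}S^2=\sum_{k=0}^{n-1}(1+a\sin^2\theta_k)^{-2}$. The function $(1+a\sin^2\theta)^{-2}$ decreases on $[0,\pi/2]$ and takes values in $[0,1]$. The sum is therefore within $1$ of

$$\frac{2n}\pi\int_0^{\pi/2}\frac{d\theta}{(1+a\sin^2\theta)^2}=\frac{2n}\pi\int_0^\infty\frac{(1+u^2)\,du}{(1+(1+a)u^2)^2}=\frac n2\Big[(1+a)^{-1/2}+(1+a)^{-3/2}\Big].$$

Here we substituted $u=\tan\theta$ and used $\int_0^\infty(1+z^2)^{-2}dz=\int_0^\infty z^2(1+z^2)^{-2}dz=\pi/4$. The right side is $\frac n{2\sqrt a}(1+O(1/a))$, and $\frac n{2\sqrt a}=\frac1{4\sqrt\lambda}$. ∎
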